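# Recovering All InstaHide Images in Polynomial Time at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

InstaHide encodes a training set by mixing $k$ of its $n$ private images with some public images and erasing the sign of every pixel. For Gaussian images and $k=2$, Huang, Song, Tao, Yin, Zhang and Zhuo recovered all private images from $O(n\log n)$ encodings in exponential time. We give a polynomial-time algorithm for every $2\le k\le n^{1/2-\gamma}$. It uses $(1+o(1))\max\{n,(n/k)\log n\}$ encodings, and no algorithm can use asymptotically fewer. For constant $k$, it succeeds at exactly the first moment when recovery is possible, which is when every private image has been used twice. For constant $k$ we also remove the Gaussian assumption: the same number of encodings, to first order, suffices for arbitrary images under an exponentially small random perturbation, with any number of pixels. Both algorithms need high-precision input. A third algorithm tolerates adversarial noise on Gaussian images, using $O(n\log n)$ encodings.

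## 1 Introduction

InstaHide [HSLA20] was designed to let several parties train a model without showing one another their images. Each released image is a random mixture of private and public images, with every pixel multiplied by a random sign. Carlini et al. [C+20] broke the public InstaHide challenge with a heuristic attack. Provable attacks have been more limited.

Suppose that there are $n$ private images and that each encoding mixes $k$ of them. Chen, Li, Song and Zhuo [CLSZ21] introduced a Gaussian model and recovered the pixel magnitudes of $k+2$ images from about $n^{k-2/(k+1)}$ encodings. Huang et al. [HST+20] recovered all images when $k=2$. They need only $m=O(n\log n)$ encodings, but they try all $2^m$ sign patterns, and they prove that the regression problem behind this step is NP-hard in the worst case. Chen, Song, Tao and Zhang [CSTZ22] handle general $k$ in polynomial time with $\widetilde O(nk)$ encodings. Their output consists of approximate magnitudes of the unusually large pixels. These results leave the following question open.

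> *Can an efficient attacker recover the whole private dataset as soon as the encodings determine it?*

We show that the answer is yes.

**Contributions.**

- We replace the exponential running time of [HST+20] by a polynomial one, and we allow $k>2$. The case $k>2$ is the first open problem listed in that paper.
- We determine the sharp sample threshold and attain it.
- We address the third open problem of [HST+20], which asks to relax the Gaussian assumption.
- We give a polynomial-time attack that is stable under noise.

### 1.1 Our result

Let $\tau$ be the number of encodings after which every private image has been used at least twice. With high probability, $\tau=(1+o(1))(n/k)\log n$.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $2\le k\le n^{1/2-\gamma}$. Suppose that the images are Gaussian and have at least $\mathrm{poly}(k,k_{\mathsf{pub}})\log(n+n_{\mathsf{pub}})$ pixels. Then, with high probability, a polynomial-time algorithm recovers every private image exactly from $\max\{\tau,(1+\epsilon)n\}$ encodings. No algorithm does so from fewer than $\max\{\tau,n\}$ encodings.*

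**Theorem 1.2** (Informal version of Theorems 4.1 and 4.2). *Let $k$ be constant and let the public dataset be large.*

1. *Arbitrary images, perturbed by exponentially small Gaussian noise before encoding, can be recovered exactly in polynomial time from $(1+\epsilon)(n/k)\log n$ encodings. There is no condition on the number of pixels.*
2. *Gaussian images can be recovered in polynomial time, with average error $O(\zeta)$, from $O(n\log n)$ encodings whose pixels are adversarially changed by at most $\zeta\le1/\log^2n$.*

The main idea is to examine the integer linear relations among the observed values of a single pixel. These are the relations among the rows of the mixing matrix, multiplied coordinatewise by the unknown signs. Lattice reduction finds them, and comparing the two spaces of relations reveals the signs. We then show that the random mixing matrix is rigid enough for this to identify the images at the threshold itself.

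### 1.2 Related work

**InstaHide.** We use the model of [CLSZ21] and the four-step outline of [HST+20]. Estimating the Gram matrix and the public coefficients from pixel statistics is an idea of [CLSZ21]; Lemma 3.3 is a simple variant of it. The algorithm of [CSTZ22] factors the Gram matrix by tensor decomposition, with more samples than we have available.

**Lattice reduction.** The use of LLL [LLL82] to find planted relations goes back to Lagarias and Odlyzko [LO85] and Frieze [F86]. Nguyen and Stern [NS99] applied it to hidden subset sums. It also solves noiseless phase retrieval with Gaussian measurement vectors [AHSS17, SZB21].

The closest work to our Step 4 is by Connelly, Gortler and Theran [CGT20]. From the edge lengths of a graph placed randomly on a line, they recover its signed cycle space, then the graph, and then the signs. Lemmas 3.5 and 3.6 adapt their method to arbitrary 0/1 matrices with a public part. They reconstruct the graph using graphic matroids, so our hypergraphs require a different argument.

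**Cliques and sparse vectors.** Finding cliques as common neighborhoods is a known technique for random intersection graphs [BT06, GRS25]. Section 4 uses four further known tools:

- random contraction [K93], in its form for linear codes [KPS24];
- greedy selection of a sparsest basis [SWW12];
- $\ell_1$ bounds derived from expansion [BGIKS08];
- decoding by linear programming [CRTV05].

**Organization.** Section 2 defines the model. Section 3 gives the main theorem and its algorithm. Section 4 treats non-Gaussian images and noise, and Section 5 lists open questions. The proofs are in the appendices.

**Notation.** We abbreviate $n=n_{\mathsf{priv}}$, $k=k_{\mathsf{priv}}$, $N=n_{\mathsf{pub}}$ and $\ell=k_{\mathsf{pub}}$. Logarithms are natural, and "whp" means with probability $1-o(1)$ as $n\to\infty$. Absolute values of vectors and the product $\circ$ are entrywise. We write $D_\sigma$ for the diagonal matrix with diagonal $\sigma$, $\operatorname{col}(A)$ for the column space of $A$, and $A_{*,v}$ for its column $v$.

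## 2 Preliminaries

**Definition 2.1** (Images). The columns of $\mathbf X\in\mathbb R^{d\times(n+N)}$ are the $n$ private and $N$ public images. We call $\mathbf X$ *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables.

For $\rho\ge2$, we call $\mathbf X$ *$\rho$-smooth* if every entry has second moment at most $\rho^2$, and the inner product of any row with any fixed unit vector has a density bounded by $\rho$.

Gaussian images are $2$-smooth. Any fixed matrix with entries in $[-1,1]$ becomes $(1/s)$-smooth after adding independent $\mathcal N(0,s^2)$ noise, for $s\le1/2$.

**Definition 2.2** (Encodings [CLSZ21]). Each encoding chooses a uniform $k$-set of private images and a uniform $\ell$-set of public images. All choices are independent of one another and of $\mathbf X$. The selection vector $w$ equals $1/\sqrt k$ on the first set, $1/\sqrt\ell$ on the second, and $0$ elsewhere. The encoding is $|\mathbf Xw|$.

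Let $A\in\{0,1\}^{m\times n}$ and $B\in\{0,1\}^{m\times N}$ record the sets chosen by the first $m$ encodings. For one pixel, let $z$ be the vector of private values divided by $\sqrt k$, and let $p$ be the vector of public values divided by $\sqrt\ell$. The observations at that pixel are
$$y=|Az+Bp|=D_\sigma(Az+Bp),\qquad \sigma\in\{\pm1\}^m. \tag{1}$$

We assume throughout that either $1\le\ell<N$, or $\ell=0$ and the public part is omitted. In the remaining case $\ell=N\ge1$, the vector $Bp$ is constant, and (1) has a second solution obtained by reflection.

> **Problem 1** (Exact recovery). Given the public images and $m$ encodings, output all private images, in any order. If $\ell=0$, one sign per pixel, common to all images, may be wrong, since (1) is then invariant under $z\mapsto-z$.

As in [HST+20], algorithms may perform arithmetic and comparisons on real inputs.

**The hypergraph.** We view private images as vertices and the private set of each encoding as an edge. Edges are distinguished by their indices. The *star* $\mathrm{St}(v)$ is the set of edges containing $v$. Thus $\tau$ is the first time at which all degrees are at least two. Put
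$$\Delta=\max\{k,\tfrac34\log n\},\qquad m_0=\lceil \Delta n/k\rceil,\qquad m_1=\lfloor3\Delta n/k\rfloor .$$
For large $n$ we have $n\le m_0\le m_1\le n^2$.

**Standard estimates.** A random edge contains $i$ given vertices with probability at most $(k/n)^i$. A binomial variable $Z$ with mean $\mu$ satisfies
$$\Pr[Z\ge a]\le(e\mu/a)^a\quad(a>0),\qquad \Pr[Z\le a]\le e^{-\mu}(e\mu/a)^a\quad(0<a\le\mu). \tag{2}$$
From $O(\eta^{-2}\log(1/\beta))$ independent samples, the median-of-means estimator finds a mean to within $\eta$ standard deviations with probability at least $1-\beta$.

## 3 Recovering All Private Images in Polynomial Time

Throughout this section, fix $\gamma\in(0,1/2)$ and $\epsilon\in(0,1/2]$, assume $2\le k\le n^{1/2-\gamma}$, and put
$$m_*=\max\{\tau,\lceil(1+\epsilon)n\rceil\}.$$

**Theorem 3.1** (Main result). *There is an absolute constant $C$ such that the following holds for Gaussian $\mathbf X$ with*
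$$d\ge C(k^4+\ell^2)\log(n+N).$$

1. *Whp, Algorithm 1 solves Problem 1 for every $m\ge m_*$. Its running time is polynomial in $n$, $N$ and $d$, with an exponent depending only on $\gamma$.*
2. *Condition on any $A,B$ for which $m<\max\{\tau,n\}$. Then every estimator solves Problem 1 with probability $o(1)$, even if it is given $A$ and $B$.*

The location of $\tau$ is given by the following variant of the double coupon collector law [ER61].

**Lemma 3.2** (Using every image twice). *For every fixed $c\in\mathbb R$,*
$$\Pr\Big[\tau\le\tfrac nk(\log n+\log\log n+c)\Big]\to e^{-e^{-c}}.$$
*In particular, $m_0\le m_*\le m_1$ whp.*

The sample threshold is therefore $(1+o(1))\max\{n,(n/k)\log n\}$ throughout our range of $k$.

If $k\le(1-\delta)\log n$ for a fixed $\delta\in(0,1)$, take $\epsilon=\delta/2$. Then $m_*=\tau$ whp, so the two parts of Theorem 3.1 match to the last sample. In this regime, with $m=\lfloor\frac nk(\log n+\log\log n+c)\rfloor$ encodings, both Algorithm 1 and the best unrestricted estimator succeed with probability tending to $e^{-e^{-c}}$.

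**Algorithm 1** (Recovering all private images). Keep the first $\min\{m,m_1\}$ encodings.

1. Estimate the inner products of the selection vectors.
2. Find $B$ and subtract its contribution to obtain $AA^\top$ (Lemma 3.3).
3. Recover $A$ up to the order of its columns (Lemma 3.4).
4. Solve (1) at each pixel (Lemma 3.6) and multiply the solution by $\sqrt k$.

### 3.1 Retrieving the Gram matrix and removing public images

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, for any $m\le n^2$, one can compute $B$ and $AA^\top$ in polynomial time whp.*

### 3.2 Assigning encodings to private images

The matrix $AA^\top$ shows which edges intersect. Large stars can be recognized as large families of pairwise intersecting edges. At the threshold there may also be very small stars. These are disjoint from one another, so they become visible once the large stars are subtracted.

**Lemma 3.4.** *There is an $n^{O(1/\gamma)}$-time algorithm with the following property whp. For every $m\in[m_0,m_1]$ at which $A$ has rank $n$, it recovers $A$ from $AA^\top$, up to column order. This remains true if the factor $3$ in the definition of $m_1$ is replaced by any larger constant.*

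### 3.3 Solving the system of equations

The next two lemmas hold for arbitrary fixed 0/1 matrices $A,B$ and any one pixel of a $\rho$-smooth $\mathbf X$. Each algorithm succeeds with probability at least $1-\beta$ and runs in time $\mathrm{poly}(m,n,N,\log(\rho/\beta))$.

**Lemma 3.5** (Finding the relations). *From $y$ and $p$, without knowing $A$ or $B$, one can compute a rational basis of*
$$\mathcal R=\{(a,c)\in\mathbb R^m\times\mathbb R^N:\ A^\top D_\sigma a=0,\ \ c=-B^\top D_\sigma a\},$$
*and also a rational basis of $\operatorname{col}(D_\sigma A)$.*

**Lemma 3.6** (Finding a solution). *From $y,p,A,B$, one can compute a vector $z'$ with $|Az'+Bp|=y$.*

Lemma 3.6 is consistent with the NP-hardness result of [HST+20], which uses specially constructed right-hand sides. It shows that no choice of 0/1 mixing matrices makes Step 4 hard on exact encodings of smooth images.

### 3.4 Uniqueness of the solution

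**Lemma 3.7** (Rigidity at the threshold). *Whp, the following hold for every $m\ge m_*$.*

1. *For every vertex $v$ and every $x\in\mathbb R^n$, if $Ax$ is supported in $\mathrm{St}(v)$, then $x$ is supported in $\{v\}$. In particular, $A$ has rank $n$.*
2. *The hypergraph is connected.*

**Lemma 3.8** (Uniqueness). *Let $\mathbf X$ be $\rho$-smooth. Whp, for every $m\ge m_*$ and every pixel, the only solution of $|Az'+Bp|=y$ is $z'=z$ if $\ell\ge1$. If $\ell=0$, the only solutions are $z'=\pm z$.*

## 4 Non-Gaussian Images and Noisy Encodings

Algorithm 1 uses the Gaussian assumption only in its first two steps. For constant $k$, we can instead read $A$ and $B$ from the space $\mathcal R$ of a single pixel.

**Theorem 4.1** (Smooth images). *Fix $k\ge2$ and $\epsilon\in(0,1/2]$. There is $\pi_0=\pi_0(k,\epsilon)\in(0,1)$ such that the following holds. Let $\mathbf X$ be $\rho$-smooth with any $d\ge1$, and let $\ell\le\min\{n,\pi_0N\}$. Then a randomized algorithm solves Problem 1 whp from*
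$$m_2=\lceil(1+\epsilon)(n/k)\log n\rceil$$
*encodings. It runs in time $\mathrm{poly}(n,N,d,\log\rho)$, with an exponent depending only on $k$ and $\epsilon$.*

Gaussian images are smooth, so Theorem 3.1 shows that $1+\epsilon$ cannot be replaced by $1-\epsilon$.

Lattice reduction reads polynomially many bits of each pixel. The next theorem does not use it.

**Theorem 4.2** (Noisy encodings). *Fix $k\ge2$, $\ell\ge1$ and $K\ge1$. There is $C=C(k,\ell,K)$ such that the following holds. Let $\mathbf X$ be Gaussian, and suppose that*
$$n\le N\le n^K,\qquad C\log n\le d\le n^K,\qquad m\ge Cn\log n.$$
*Let an adversary change each pixel of each encoding by at most $\zeta\in[2^{-n},\log^{-2}n]$. Then whp a polynomial-time algorithm outputs images $\hat x_1,\dots,\hat x_n$ which, after reordering, satisfy*
$$\frac1n\sum_{v=1}^n|\hat x_v(i)-x_v(i)|\le C\zeta\qquad\text{for every pixel } i,$$
*where $x_1,\dots,x_n$ are the private images.*

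In particular, $O(\log n)$ bits per pixel suffice for inverse-polynomial error in every entry. Both theorems rest on the following lemma.

**Lemma 4.3** (Expansion). *Fix $k$ and $\epsilon$, and let $m=m_2$. There is $c_1=c_1(k,\epsilon)>0$ such that whp all degrees are at most $8\log n$, and every $x\in\mathbb R^n$ satisfies:*

1. *$\|Ax\|_0\ge c_1\|x\|_0\log n$.*
2. *If $\|x\|_0\ge2$, then $\|Ax\|_0>\deg v$ for every $v\in\operatorname{supp}x$.*
3. *$\|Ax\|_1\ge c_1\|x\|_1\log n$.*

## 5 Conclusion and Future Directions

In the Gaussian model with $k\le n^{1/2-\gamma}$, efficient and unrestricted attackers have the same threshold for recovering the whole dataset. Our results are asymptotic, and we have not optimized the running times. Three questions remain.

- Can the sharp threshold be reached with $O(\log n)$ bits per pixel?
- Can it be reached efficiently when $k\ge\sqrt n$?
- Does Theorem 4.1 extend to the random mixing weights used in practice?

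## References

- [AHSS17] A. Andoni, D. Hsu, K. Shi, X. Sun. Correspondence retrieval. COLT 2017.
- [BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.
- [BT06] M. Behrisch, A. Taraz. Efficiently covering complex networks with cliques of similar vertices. Theoret. Comput. Sci., 2006.
- [C+20] N. Carlini et al. Is private learning possible with instance encoding? arXiv:2011.05315.
- [CGT20] R. Connelly, S. Gortler, L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.
- [CLSZ21] S. Chen, X. Li, Z. Song, D. Zhuo. On InstaHide, phase retrieval, and sparse matrix factorization. ICLR 2021. arXiv:2011.11181.
- [CRTV05] E. Candès, M. Rudelson, T. Tao, R. Vershynin. Error correction via linear programming. FOCS 2005.
- [CSTZ22] S. Chen, Z. Song, R. Tao, R. Zhang. Symmetric sparse Boolean matrix factorization and applications. ITCS 2022. arXiv:2102.01570.
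- [ER61] P. Erdős, A. Rényi. On a classical problem of probability theory. Magyar Tud. Akad. Mat. Kutató Int. Közl., 1961.
- [F86] A. Frieze. On the Lagarias–Odlyzko algorithm for the subset sum problem. SIAM J. Comput., 1986.
- [GRS25] A. Göbel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
- [HSLA20] Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: instance-hiding schemes for private distributed learning. ICML 2020.
- [HST+20] B. Huang, Z. Song, R. Tao, J. Yin, R. Zhang, D. Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877.
- [K93] D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. SODA 1993.
- [KPS24] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA 2024.
- [LLL82] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.
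- [LO85] J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. J. ACM, 1985.
- [NS99] P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO 1999.
- [SWW12] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT 2012.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

# Appendix

**Roadmap.** Appendix A compares the provable attacks. Appendices B, C and D prove the lemmas of Section 3, and Appendix E combines them to prove Theorem 3.1. Appendix F proves the results of Section 4. We assume throughout that $n$ is sufficiently large.

## A Comparison With Existing Attacks

| Attack | $k$ | Assumption | Samples | Time | Output |
|---|---|---|---|---|---|
| [CLSZ21] | constant | Gaussian | about $n^{k-2/(k+1)}$ | polynomial | magnitudes of $k+2$ images |
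| [HST+20] | $2$ | Gaussian | $O(n\log n)$ | exponential | all images |
| [CSTZ22] | growing | similarity oracle | $\widetilde O(nk)$ | polynomial | approximate magnitudes of large pixels |
| Theorem 3.1 | $\le n^{1/2-\gamma}$ | Gaussian | $\max\{\tau,(1+\epsilon)n\}$ | polynomial | all images |
| Theorem 4.1 | constant | smooth | $(1+\epsilon)(n/k)\log n$ | polynomial | all images |
| Theorem 4.2 | constant | Gaussian, noisy encodings | $O(n\log n)$ | polynomial | all images, average error $O(\zeta)$ |

## B Proofs of Lemmas 3.2, 3.3 and 3.4

**Proof of Lemma 3.2.** Let $m=\lfloor\frac nk(\log n+\log\log n+c)\rfloor$ and $\lambda=mk/n$. Fix a constant number $r$ of vertices. An edge misses all of them with probability $1-rk/n+O(k^2/n^2)$. Since $mk^2/n^2\to0$, any $m-O(1)$ given edges all miss them with probability $(1+o(1))e^{-r\lambda}$.

Consider the event that all $r$ vertices have degree at most one. The case in which they lie in $r$ different edges has probability $(1+o(1))\lambda^re^{-r\lambda}$. Every other case involves fewer than $r$ edges and has probability $O(\lambda^{r-1}e^{-r\lambda})$.

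Since $n\lambda e^{-\lambda}\to e^{-c}$, the $r$-th factorial moment of the number of vertices of degree at most one tends to $e^{-rc}$. This number therefore converges in distribution to a Poisson variable with mean $e^{-c}$. ∎

**Proof of Lemma 3.3.** Centered jointly Gaussian variables $g,g'$ satisfy $\operatorname{Cov}(g^2,g'^2)=2\operatorname{Cov}(g,g')^2$. Let $\nu=\|w_e\|_2^2\in\{1,2\}$, and let $g_j$ be the value of public image $j$ at a given pixel. Then
$$\mathbb E[(y_e^2-\nu)(g_j^2-1)]=2B_{ej}/\ell,\qquad \mathbb E[(y_e^2-\nu)(y_f^2-\nu)]=2\langle w_e,w_f\rangle^2.$$
Both products have variance $O(1)$, and the $d$ pixels give independent samples. By the median-of-means bound and a union bound, whp we estimate all the first quantities to within $1/(2\ell)$ and all the second to within $1/(8k^2)$.

The first estimates determine $B$. The second determine the nonnegative number
$$\langle w_e,w_f\rangle=(AA^\top)_{ef}/k+(BB^\top)_{ef}/\ell$$
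to within $1/(4k)$. Rounding gives $AA^\top$. If $\ell=0$, omit the public terms. ∎

**Proof of Lemma 3.4.** Put $\theta=1/100$, $t=\lceil6/\gamma\rceil$ and $H=\max\{t,\Delta n^{-\gamma}\}$. Note that $H=o(\Delta)$. We claim that whp the first $m_1$ edges have four properties.

- **(P1)** No edge contains two vertices that both have degree below $\theta\Delta$ at time $m_0$.
- **(P2)** For every edge $f$ and vertex $v\notin f$, at most $H$ edges through $v$ meet $f$.
- **(P3)** Any two edges share at most $t$ vertices.
- **(P4)** Among any $t$ pairwise intersecting edges, some three share a vertex.

For (P1), condition on an edge and choose two of its vertices. The number of other edges among the first $m_0$ that meet this pair is binomial with mean $(2-o(1))\Delta$. By (2), it is at most $2\theta\Delta$ with probability at most $e^{-1.8\Delta}$. The number of choices is at most $m_1k^2=O(n\Delta^2)$, and $n\le e^{4\Delta/3}$.

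For (P2), condition on $f$. The count is binomial with mean at most $m_1k(k/n)^2=O(Hn^{-\gamma})$. By (2), it exceeds $H$ with probability $O(n^{-\gamma t})=O(n^{-6})$. There are at most $n^3$ pairs $(f,v)$.

Property (P3) fails with probability at most $m_1^2(k^2/n)^t=o(1)$.

A family violating (P4) has a different common vertex for each pair of its edges. The expected number of such families is at most
$$m_1^t\,n^{\binom t2}(k/n)^{t(t-1)}\le n^{2t-\gamma t(t-1)}=o(1).$$
These estimates use only $m_1=O(\Delta n/k)$, which justifies the last sentence of the lemma.

Now fix $m\in[m_0,m_1]$. Call a family of pairwise intersecting edges a *clique*, and call a set of edges *large* if it has at least $\theta\Delta$ members.

*Every large clique lies in a star.* Suppose that a clique lies in no star. By (P2), each vertex belongs to at most $H$ of its edges. Take a maximal subfamily in which no three edges share a vertex. By (P4), it has fewer than $t$ members. By (P3), at most $t^3$ vertices belong to two of them. By maximality, every other edge of the clique contains one of these vertices. The clique therefore has at most $t+t^3H=o(\Delta)$ members.

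For a set $I$ of edges, let $\Gamma(I)$ be the set of edges that meet every member of $I$.

*Every large star equals $\Gamma(I)$ for some $(t+1)$-subset $I$ of the star.* If $H=t$, any such subset works, by (P2). Otherwise choose $I$ uniformly. A given edge outside the star meets all members of $I$ with probability at most $(n^{-\gamma}/\theta)^{t+1}=o(1/m)$. Hence some choice works.

The algorithm enumerates all $(t+1)$-sets $I$ and keeps $\Gamma(I)$ if it is a large clique containing $I$. Such a set lies in a star. It also contains that star, because the star contains $I$. So the sets kept are exactly the large stars. Different vertices have different stars because $A$ has rank $n$.

Subtract $A_{*,v}A_{*,v}^\top$ from $AA^\top$ for each large star. By (P1), the remaining stars are disjoint, and by the rank condition they are nonempty. They are the all-ones blocks of the remaining matrix. ∎

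## C Proofs of Lemmas 3.5 and 3.6

We use the following form of the LLL theorem [LLL82, Propositions 1.12 and 1.26]. Given a basis of an integer lattice of rank $q$, one can compute in polynomial time another basis with this property: if the lattice contains $t$ independent vectors of length at most $R$, then the first $t$ basis vectors have length at most $2^{(q-1)/2}R$.

**Proof of Lemma 3.5.** Put $q=m+N$ and $r=n+N$. The known vector $u=(y,p)$ satisfies
$$u=G\begin{pmatrix}z\\p\end{pmatrix},\qquad G=\begin{pmatrix}D_\sigma A&D_\sigma B\\0&I\end{pmatrix},$$
and $\mathcal R=\ker G^\top$. Define
$$L=(2q)^{q+1},\qquad \delta=\frac{\beta}{4\rho\sqrt r\,(2qL+1)^r},\qquad Q=\lceil(q+1)L/\delta\rceil.$$
Then $\log Q=O(rq\log(2q)+\log(\rho/\beta))$.

For a nonzero integer vector $h$, the variable $\langle h,(z,p)\rangle$ has density at most $\rho\sqrt r$, since $k,\ell\le r$. A union bound shows that, with probability at least $1-\beta/2$,
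$$|\langle h,(z,p)\rangle|>\delta\quad\text{for all } h\in\mathbb Z^r\setminus\{0\}\text{ with }\|h\|_\infty\le qL. \tag{3}$$
This event covers all such $h$ at once, so the dependence of $\sigma$ on the images causes no difficulty. With probability at least $1-\beta/2$, all image values at this pixel have magnitude at most $\rho\sqrt{2r/\beta}$. Assume both events.

Compute $\tilde u=\lfloor Qu\rfloor$ by binary search. Its entries have polynomially many bits. Apply LLL to the lattice
$$\{(a,\langle a,\tilde u\rangle):a\in\mathbb Z^q\}.$$

The entries of $G$ lie in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, $\mathcal R$ has a basis of integer vectors with entries of magnitude at most $q^{q/2}$. Each such vector $a$ has $\langle a,u\rangle=0$, so $|\langle a,\tilde u\rangle|\le\|a\|_1$. Its lattice vector therefore has length at most $2q^{q/2+1}$. Hence at least $\dim\mathcal R$ vectors of the reduced basis have length at most $L$.

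Conversely, suppose that $a\in\mathbb Z^q\setminus\mathcal R$ and $\|a\|_2\le L$. Applying (3) to $h=G^\top a$ gives
$$|\langle a,\tilde u\rangle|>Q\delta-qL\ge L.$$
So every lattice vector of length at most $L$ comes from $\mathcal R$. The reduced basis vectors of length at most $L$, with their last coordinate deleted, thus form a basis of $\mathcal R$.

Finally, the projection of $\mathcal R$ onto its first $m$ coordinates is $\ker(A^\top D_\sigma)$. Its orthogonal complement is $\operatorname{col}(D_\sigma A)$. ∎

**Proof of Lemma 3.6.** Compute the orthogonal projectors $P$ onto $\operatorname{col}(A)$ and $P'$ onto $\operatorname{col}(D_\sigma A)$, using Lemma 3.5 for the latter. They are rational and satisfy
$$P'_{ef}=\sigma_e\sigma_fP_{ef}.$$
Form a graph on $[m]$ by joining $e$ and $f$ when $P_{ef}\ne0$. On each component of this graph, the identity determines $\sigma$ up to one common sign.

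The matrix $P$ is block diagonal with respect to the components. The condition $(I-P)(\hat\sigma\circ y-Bp)=0$ therefore splits into one condition per component. The true signs satisfy each of them. For each component, test its two candidates and keep one that passes. Then solve the consistent linear system $Az'=\hat\sigma\circ y-Bp$. ∎

## D Proofs of Lemmas 3.7 and 3.8

**Proof of Lemma 3.7.** Both properties persist when edges are added, so it is enough to prove them at time $m_*$. By Lemma 3.2, we may discard the event that $m_*\notin[m_0,m_1]$. Put $\alpha=1/100$. For a vertex $v$, define the decreasing sequence of subspaces
$$K_t(v)=\Big\{x\in\mathbb R^n:\ x_v=0,\ \ \sum_{u\in e}x_u=0\text{ for each of the first $t$ edges $e$ with } v\notin e\Big\}.$$
Part 1 is equivalent to $K_{m_*}(v)=\{0\}$ for all $v$. Call $x$ *spread* if $\|x\|_0>\alpha n/k$. We first exclude spread vectors and then all the others.

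**Step 1: a new edge eliminates a spread vector with constant probability.** Let $x$ be spread. Let $\mu$ be its most frequent value, and let $U=\{u:x_u\ne\mu\}$.

If $|U|\le\alpha n/k$, then $\mu\ne0$. With probability at least $1-\alpha$, a random edge misses $U$ and has sum $k\mu\ne0$.

Otherwise, generate the edge by drawing $k$ disjoint random pairs of vertices and choosing one vertex of each pair by a fair coin. Every real number differs from at least $|U|$ coordinates of $x$. Given the earlier draws, the second vertex of a pair therefore has a different value from the first with probability at least $(|U|-2k)/n\ge\alpha/(2k)$. So some pair has unequal values with probability at least $1-e^{-\alpha/2}$. In that case the sum is nonzero with probability at least $1/2$ over the coins.

The edge contains $v$ with probability $k/n=o(1)$. Consequently, whenever $K_t(v)$ contains a spread vector, the next edge lowers its dimension with conditional probability at least $c_0=\alpha/6$.

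**Step 2: for large $k$, almost every early edge lowers the dimension.** Let $\eta=c_0\epsilon/5$, and suppose that $\dim K_t(v)\ge\eta n$. There is a set $J$ of at least $\eta n$ coordinates on which a vector of $K_t(v)$ can be prescribed freely. Choose $x\in K_t(v)$ with distinct values on $J$.

A random edge misses $J$ with probability at most $(1-\eta)^k$. If it meets $J$, condition on its vertices outside $J$, and on all but the last of its vertices in $J$, taken in random order. At most one choice of the last vertex gives sum zero. The dimension thus drops with probability at least
$$1-(1-\eta)^k-\frac1{\eta n-k}-\frac kn.$$
This is at least $1-\eta$ when $k\ge k_0$, for a constant $k_0=k_0(\epsilon)$.

**Step 3: no spread vector survives.** We compare the number of dimension drops with a binomial variable. Each conclusion in this step fails with probability $e^{-\Omega(n)}$.

Suppose that $k\ge k_0$. Step 2 gives $\dim K_n(v)\le2\eta n$. If a spread vector survived the next $\lceil\epsilon n\rceil$ edges, Step 1 would give at least $c_0\epsilon n/2>2\eta n$ further drops, which is impossible.

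Suppose instead that $k<k_0$. Then $m_0\ge2n/c_0$. If a spread vector survived the first $m_0$ edges, Step 1 would give more than $n$ drops, which is again impossible.

A union bound over $v$ shows that whp no $K_{m_*}(v)$ contains a spread vector.

**Step 4: no other nonzero vector survives.** Suppose that $K_{m_*}(v)$ is nonzero and contains no spread vector. Choose a nonzero vector in it with minimal support $S$, and put $s=|S|\le\alpha n/k$. Among the first $m_*$ edges, none avoids $v$ and meets $S$ exactly once.

If $S=\{u\}$, then every edge through $u$ contains $v$. There are at least two such edges, because $m_*\ge\tau$. So two of the first $m_1$ edges contain both $u$ and $v$, and none of the other first $m_0$ edges contains $u$ without $v$. The probability that this happens for some $u,v$ is at most
$$n^2m_1^2(k/n)^4e^{-0.9\Delta}\le9\Delta^4e^{-0.9\Delta}=o(1).$$

Now let $s\ge2$. The intersections of the edges with $S$ connect $S$. Otherwise, restricting the vector to one connected piece would contradict minimality. Let $T=S\cup\{v\}$ if some edge through $v$ meets $S$, and let $T=S$ otherwise. In both cases:

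- the intersections of the first $m_1$ edges with $T$ connect $T$;
- none of the first $m_0$ edges $e$ has $e\cap T=\{u\}$ with $u\in S$.

We bound the probability that such a pair $S\subseteq T$ exists. Put $t=|T|\in\{s,s+1\}$. Connectivity is witnessed by a tree in the vertex–edge incidence graph, whose nodes are the vertices of $T$ and some $h\le t-1$ edges. Root this tree at a vertex.

There are at most $16^t$ shapes of rooted plane trees with fewer than $2t$ nodes. Each shape has at most $n^tm_1^h$ labelings. The $t+h-1$ incidences of a labeled tree are present with probability at most $(k/n)^{t+h-1}$. The expected number of witnesses is therefore at most
$$16^t\,n\,k^{t-1}(3\Delta)^{t-1}\le n(48\Delta^2)^t.$$
Given $T$, there are at most $2^t$ choices of $S$.

At least $m_0-s\ge(1-\alpha)m_0$ of the first $m_0$ edges lie outside the witness. Each of them independently violates the second condition with probability at least $(sk/n)(1-sk/n)\ge(1-\alpha)sk/n$. The total probability for a given $s$ is thus at most
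$$2n(96\Delta^2)^{s+1}e^{-0.98s\Delta}\le ne^{-0.9s\Delta}\le n^{1-0.675s}. \tag{4}$$
The sum over $s\ge2$ is $o(1)$. This proves part 1.

**Step 5: connectivity.** Suppose that there is a component $S$ of size $s\le n/2$. Then $s\ge2$, and no edge meets $S$ exactly once. If $s\le\alpha n/k$, this event is covered by (4), with $T=S$.

Otherwise, put $a=s/n\le1/2$. A random edge lies inside $S$ or inside its complement with probability at most
$$a^k+(1-a)^k\le(1-a)^{k-1}\le e^{-ak/2}.$$
The probability that all of the first $m_0$ edges do so, for some set of size $s$, is at most
$$\binom ns e^{-s\Delta/2}\le\big((e\Delta/\alpha)e^{-\Delta/2}\big)^s.$$
These terms also sum to $o(1)$. ∎

**Proof of Lemma 3.8.** Assume the conclusions of Lemma 3.7.

We first show that if $\ell\ge1$, then whp $\operatorname{col}(B)\not\subseteq\operatorname{col}(A)$. It is enough to show this at time $m_*$. Condition on all the private sets, and choose $n$ independent rows of $A$. If $B=AZ$ for some $Z$, the corresponding $n$ rows of $B$ determine all its other rows. Each other row takes its prescribed value with probability at most $1/\binom N\ell\le1/2$. The inclusion therefore has probability at most $2^{-\epsilon n}$.

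Now let $z'$ be a solution. Then $Az'+Bp=D(Az+Bp)$ for some diagonal sign matrix $D$, so
$$DAz+(D-I)Bp\in\operatorname{col}(A). \tag{5}$$
For fixed $A,B,D$, this is a linear condition on $(z,p)$. By smoothness, a proper subspace has probability zero. Almost surely, then, (5) holds only for matrices $D$ for which it holds identically. Such a matrix satisfies
$$D\operatorname{col}(A)\subseteq\operatorname{col}(A),\qquad (D-I)\operatorname{col}(B)\subseteq\operatorname{col}(A).$$

The vector $DA_{*,v}$ lies in $\operatorname{col}(A)$ and is supported on $\mathrm{St}(v)$. By Lemma 3.7, it is a multiple of $A_{*,v}$. Thus $D$ is constant on every star, and connectivity gives $D=\pm I$.

If $D=I$, full rank gives $z'=z$. If $D=-I$ and $\ell=0$, it gives $z'=-z$. If $\ell\ge1$, the second inclusion rules out $D=-I$. ∎

## E Proof of Theorem 3.1

**Part 1.** By Lemma 3.2, whp the number of encodings kept lies in $[m_0,m_1]$ and is at least $m_*$. Lemma 3.3 gives $B$ and $AA^\top$. Lemma 3.7 gives full rank, so Lemma 3.4 recovers $A$.

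Condition on the selection vectors and apply Lemma 3.6 with $\beta=1/(dn^3)$. Whp it returns a solution for every pixel and every $m\le m_1$. By Lemma 3.8, this is the true solution, up to the permitted sign when $\ell=0$. The same column order is used at all pixels, so the solutions assemble into the private images. Each step takes polynomial time.

**Part 2.** Suppose first that $A$ has rank below $n$. Given $Az$ and $p$, the vector $z$ is a nondegenerate Gaussian on an affine space of positive dimension. Any output is correct for only finitely many values of $z$. The success probability is therefore zero.

Otherwise $n\le m<\tau$ and no vertex has degree zero, so some vertex $v$ lies in exactly one edge $e$. Reveal every image other than $v$ to the estimator. At each pixel, it then knows $h$ and $y_e=|z_v+h|$, where $h$ is the contribution of the other images to encoding $e$. Here $z_v\sim\mathcal N(0,1/k)$, and $h$ is an independent centered Gaussian with variance in $[1/2,2]$.

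The two possible values of $z_v$ are $-h\pm y_e$. Almost surely their magnitudes differ. Their posterior probabilities are proportional to the $\mathcal N(0,1/k)$ density.

With probability $\Omega(1/\sqrt k)$, both $|h|$ and $y_e$ are at most $1/\sqrt k$. On this event, the two posterior probabilities are within a factor $e^2$ of each other. So every guess of $|z_v|$ is wrong with probability at least $c/\sqrt k$, for an absolute constant $c>0$.

The pixels are independent. The probability that any of the $n$ output images matches image $v$ in magnitude at all pixels is therefore at most $n(1-c/\sqrt k)^d$. This is $o(1)$ when $C$ is large enough. ∎

## F Proofs for Section 4

### F.1 Proof of Lemma 4.3

Each degree is binomial with mean between $(1+\epsilon)\log n$ and $2\log n$. By (2), whp all degrees lie in $[c\log n,8\log n]$ for a constant $c>0$. For sufficiently small constants $\alpha',c'>0$, the following also hold whp.

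- **(E1)** For every $S$ with $|S|\le\alpha'n$, at most $\frac c{4k}|S|\log n$ edges meet $S$ more than once.
- **(E2)** Every set of at least $\alpha'n/2$ vertices contains at least $c'm$ edges.
- **(E3)** No pair of vertices lies in three edges.

For (E1), the count for a set of size $s$ has mean at most $m(sk/n)^2\le2k\alpha's\log n$. By (2), the failure probability is at most
$$(8ek^2\alpha'/c)^{cs\log n/(4k)},$$
which is at most $n^{-2s}$ for small $\alpha'$. There are at most $n^s$ such sets.

For (E2), a given set contains a random edge with probability at least $(\alpha'/4)^k$. With $c'=\frac12(\alpha'/4)^k$, the total failure probability is at most $2^ne^{-\Omega(m)}=o(1)$. Property (E3) fails with probability at most $n^2(mk^2/n^2)^3=o(1)$.

Define
$$\phi(S)=\sum_e\big(2\cdot\mathbf 1[e\cap S\ne\emptyset]-|e\cap S|\big).$$
This is at most the number of edges meeting $S$ exactly once. Hence $\|Ax\|_0\ge\phi(\operatorname{supp}x)$. We also have
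$$\phi(S)\ge\sum_{v\in S}\deg v-2k\cdot\#\{e:|e\cap S|\ge2\}. \tag{6}$$
By (E1), it follows that $\phi(S)\ge\frac c2|S|\log n$ whenever $|S|\le\alpha'n$.

**Part 1.** The last bound proves the claim for $\|x\|_0\le\alpha'n$. For larger supports, at least $\alpha'n/2$ nonzero coordinates have the same sign. Then (E2) gives $\|Ax\|_0\ge c'm\ge(c'/k)n\log n$.

**Part 2.** If $\|x\|_0$ exceeds a sufficiently large constant, part 1 gives $\|Ax\|_0>8\log n$. Otherwise, (6) and (E3) give $\|Ax\|_0\ge\deg v+c\log n-O(1)$ for every $v$ in the support.

**Part 3.** Let $t$ be the $\lceil\alpha'n\rceil$-th largest magnitude of a coordinate of $x$. Write $x=x'+x''$, where $x''$ is obtained by clipping $x$ to $[-t,t]$.

If $t>0$, at least $\alpha'n/2$ coordinates have the same sign and magnitude at least $t$. So (E2) gives $\|Ax\|_1\ge c'mkt$, which is trivial when $t=0$. Consequently,
$$\max\{\|Ax''\|_1,\ \|x''\|_1\log n\}\le mkt\le\|Ax\|_1/c'. \tag{7}$$

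For $r\ge0$, the set $S_r=\{v:|x'_v|>r\}$ has size at most $\alpha'n$. Every edge satisfies
$$|(Ax')_e|\ge2\max_{v\in e}|x'_v|-\sum_{v\in e}|x'_v|.$$
Summing over the edges gives
$$\|Ax'\|_1\ge\int_0^\infty\phi(S_r)\,dr\ge\tfrac c2\|x'\|_1\log n.$$
By (7), $\|Ax'\|_1\le(1+1/c')\|Ax\|_1$. Thus both $\|x'\|_1\log n$ and $\|x''\|_1\log n$ are $O(\|Ax\|_1)$, as required. ∎

We record one consequence. Call $F\subseteq[m_2]$ *thin* if $|F\cap\mathrm{St}(v)|\le\frac{c_1}4\log n$ for every $v$. If $g$ is supported on a thin set $F$, then for every $x$,
$$\|g+Ax\|_1\ge\|g\|_1+\|Ax\|_1-2\sum_{e\in F}|(Ax)_e|\ge\|g\|_1+\tfrac{c_1}2\|x\|_1\log n. \tag{8}$$

### F.2 Proof of Theorem 4.1

Whp $m_2\ge m_*$, so Lemmas 3.7, 3.8 and 4.3 apply. Use Lemma 3.5 on the first pixel, with $\beta=1/n$, to obtain $\mathcal R$ and $V=\operatorname{col}(D_\sigma A)$.

**Listing candidates for the columns.** Put $\kappa=8/c_1$ and $J=\lceil2\kappa\rceil$. Start with $U=V$. While $\dim U>J$, choose a coordinate $e$ uniformly among those that do not vanish identically on $U$, and replace $U$ by $\{a\in U:a_e=0\}$. At the end, list a nonzero vector from every line obtained by setting $J-1$ further coordinates to zero in $U$.

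Every $j$-dimensional subspace of $\mathbb R^n$ contains a vector with at least $j$ nonzero entries. By Lemma 4.3(1), there are therefore at least $c_1j\log n$ eligible coordinates when $\dim U=j$. A fixed column $D_\sigma A_{*,v}$ has at most $8\log n$ nonzero entries. It stays in $U$ throughout with probability at least
$$\prod_{j=J+1}^n(1-\kappa/j)\ge n^{-2\kappa}.$$

If it stays, Lemma 3.7 shows that its multiples are exactly the vectors of $U$ that vanish outside $\mathrm{St}(v)$. Some $J-1$ of these vanishing conditions already define that line, so a multiple of the column is listed. After $\lceil n^{2\kappa+1}\rceil$ independent repetitions, all columns are listed with probability at least $1-ne^{-n}$.

**Selecting the columns.** Scan the list in increasing order of support size, keeping each vector that is independent of those already kept.

Consider a listed vector $D_\sigma Ax$ with $\|x\|_0\ge2$. By Lemma 4.3(2), it is a combination of strictly sparser columns. These have already been scanned, so the vector is rejected. The vectors kept are thus nonzero multiples of the $n$ columns of $D_\sigma A$. Their supports give $A$.

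**Recovering $B$.** Suppose that $\ell\ge1$, and put $\pi=\ell/N$. The number of encodings using a given private image and a given public image is binomial with mean at most $2\pi\log n$. By (2), it exceeds $\frac{c_1}4\log n$ with probability at most
$$(8e\pi/c_1)^{(c_1/4)\log n}.$$
This is $O(\pi n^{-3})$ if $\pi_0$ is small enough. Since $nN\le n^2/\pi$, whp every column of $B$ has thin support.

For each public image $j$, the definition of $\mathcal R$ gives
$$\{g:\ \langle a,g\rangle=-c_j\text{ for all }(a,c)\in\mathcal R\}=D_\sigma\big(B_{*,j}+\operatorname{col}(A)\big).$$
Minimize $\|g\|_1$ over this known affine space by linear programming. By (8), the unique minimizer is $D_\sigma B_{*,j}$. Taking absolute values gives $B_{*,j}$.

With $A$ and $B$ known, apply Lemma 3.6 to every pixel with $\beta=1/(dn)$. Lemma 3.8 completes the proof. ∎

### F.3 Proof of Theorem 4.2

Implied constants may depend on $k$, $\ell$ and $K$. We will first choose a small constant $\eta\in(0,1/2)$ and then a large constant $C$. Keep the first $\lceil Cn\log n\rceil$ encodings. Whp every degree is at least $C\log n$.

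**Recovering $A$ and $B$.** Whp all image values and encoded values are $O(\sqrt{\log n})$. The noise therefore changes each product in the proof of Lemma 3.3 by $O(\zeta\log^{3/2}n)=o(1)$. It changes each median of means by no more than that. So we still obtain $B$ and $AA^\top$ exactly, and Lemmas 3.4 and 3.7 give $A$.

**A rough estimate.** Fix a pixel and put $b=Bp$. With probability $1-n^{-\omega(1)}$, the first four empirical moments of the entries of $z$ and of $p$ are within $o(1)$ of their Gaussian values. With the same probability, the empirical distribution function of $z$ is uniformly within $o(1)$ of that of $\mathcal N(0,1/k)$. Condition on such $z$ and $p$.

Fix a vertex $v$. For $e\in\mathrm{St}(v)$, write $s_e=(Az)_e=z_v+h_e$. Given the index set $\mathrm{St}(v)$, the pairs $(h_e,b_e)$ are independent and identically distributed, and $h_e$ is independent of $b_e$. They satisfy
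$$\mathbb Eh_e=o(1),\qquad \mathbb Eh_e^4+\mathbb Eb_e^4=O(1),\qquad \nu:=\operatorname{Var}b_e=1+o(1).$$
The number $\nu$ can be computed from $p$.

Split the star into disjoint pairs $e,f$, dropping one edge if necessary, and form
$$T=\frac{(y_e^2-b_e^2-y_f^2+b_f^2)(b_e-b_f)}{4\nu}.$$
The first factor in the numerator equals
$$(h_e-h_f)(2z_v+h_e+h_f)+2(s_eb_e-s_fb_f).$$
By independence, $\mathbb ET=\mathbb Es_e=z_v+o(1)$ and $\mathbb ET^2=O(1+z_v^2)$. The noise changes $T$ by $o(1)$.

For $C$ large enough in terms of $\eta$, a median of means gives an estimate $\tilde z_v$ with
$$|\tilde z_v-z_v|\le\eta(1+|z_v|),$$
except with probability $n^{-K-2}$. Whp this holds for all vertices and all pixels.

**The wrong signs form a thin set.** From now on, use only the first $m_2$ encodings, with $\epsilon=1/2$. Let $\hat\sigma$ be the sign vector of $A\tilde z+b$. It can differ from $\sigma$ only on
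$$F=\Big\{e:\ |s_e+b_e|\le\eta\sum_{u\in e}(1+|z_u|)\Big\}.$$
This set does not depend on $\tilde z$ or on the adversary.

Condition on $v\in e$ and put $R=\eta^{-1/2}$. By Markov's inequality,
$$|b_e|+\sum_{u\in e\setminus\{v\}}|z_u|\le R$$
except with probability $O(1/R)$. If this bound holds and $e\in F$, then $|z_v|-R\le\eta(k+|z_v|+R)$. Hence $|z_v|=O(R)$, and so $|s_e+b_e|=O(\eta R)$.

To bound the probability of this last event, expose $b_e$ and all but one of the other vertices of $e$. The value at the remaining vertex must lie in a given interval of length $O(\eta R)$. This has probability $O(\eta R)+o(1)$.

It follows that $|F\cap\mathrm{St}(v)|$ is binomial with mean $O(\sqrt\eta\log n)$. For small enough $\eta$, (2) shows that it exceeds $\frac{c_1}4\log n$ with probability at most $n^{-K-2}$. Thus whp $F$ is thin at every pixel.

**Correcting the signs.** Let $\tilde y$ be the noisy observations, and round $\hat\sigma\circ\tilde y-b$ to accuracy $\zeta$. The result has the form
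$$r=Az+g+\xi,$$
where $g$ is supported on $F$ and $\|\xi\|_\infty\le2\zeta$.

Let $\hat z$ minimize $\|r-A\hat z\|_1$. This is a linear program. Comparing $\hat z$ with $z$ gives
$$\|g+A(z-\hat z)\|_1\le\|g\|_1+2\|\xi\|_1.$$
By (8),
$$\|z-\hat z\|_1\le\frac{8m_2\zeta}{c_1\log n}=O(n\zeta).$$
The algorithm outputs $\sqrt k\,\hat z$ at each pixel, which proves the theorem. ∎
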